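\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\tcbset{colback=gray!10!white,colframe=black,boxrule=0.5pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{The Learning Curve of Euclidean Reconstruction\\ in High Dimension}
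\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden point of $\RR^n$ is to be located from distance queries answered with adversarial noise. Moran and Nesterova showed that Jung's theorem gives the best error attainable with unlimited queries, and asked how quickly this error is approached. We determine how many queries are needed to come within $\eta$ of it, jointly in $n$ and $\eta$, up to a constant factor in the base of the exponential, for all $2^{-2^n}\le\eta\le1/4$. Let $M=\min\{n,1/\eta\}$. In a convex body with a fixed positive level of multiplicative noise, the answer is $\Theta(M)^{n/2}$. In $\RR^n$ with purely additive noise it is $2^{\Theta(n)}$, regardless of $\eta$. For the linear queries of Filmus, Moran and Nesterova it is $\Theta(M)^{n/4}$. In the first and third cases the learning curve has a phase transition: the excess error decays as $T^{-2/n}$, respectively $T^{-4/n}$, until it reaches order $1/n$, and then falls below $2^{-2^n}$. All the upper bounds come from a new stability theorem for Jung's inequality, with constants independent of the dimension.
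\end{abstract}

\section{Introduction}

The reconstruction game of Moran and Nesterova~\cite{MN} models localization under worst-case noise. A reconstructor names reference points one at a time. A responder reports the distance from each of them to a secret point, with multiplicative error $\epsilon$ and additive error $\delta$. The reconstructor then guesses the secret. In a Euclidean convex body, the error she can guarantee converges, as the number $T$ of queries grows, to the circumradius of a regular simplex of edge $(2+\epsilon)\delta$.

The central question left by~\cite{MN} is the shape of the \emph{learning curve}, that is, of the excess over this limit as a function of $T$. The rates obtained there, and in the sequel~\cite{FMN} on linear queries, describe the tail of the curve in a fixed dimension. When the secret is a data set or a signal, the dimension $n$ is large, and the tail does not tell us the cost of a given accuracy. For that cost, measure concentration gives a lower bound of $2^{\Omega(n)}$. Querying a net gives an upper bound of $O(1/\eta)^n$ for excess $\eta$, or $O(1/\eta)^{n/2}$ with linear queries. We close these gaps.

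\paragraph{Query complexity (Theorems~\ref{thm:body}--\ref{thm:linear}).}
We find the number of queries in each model, up to a factor $2^{O(n)}$. The net strategy is far from optimal in all of them. Three different exponents occur, and they separate models that look almost identical. For example, reaching excess $1/n$ under additive noise takes $2^{\Theta(n)}$ distance queries but $\Theta(n)^{n/4}$ linear queries.

\paragraph{Stability of Jung's inequality (Theorem~\ref{thm:stability}).}
In high dimension, a nearly extremal configuration for Jung's inequality need not resemble a simplex. We show that it must nevertheless be compressible: it is close on average to a set of about $2^{O(n)}$ points. This is what tells the reconstructor where to look.

\subsection{Problem Setup and Main Results}

Throughout, $n\ge2$, $0\le\epsilon\le1$, $\delta>0$, and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants. Put
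\[
D=(2+\epsilon)\delta,\qquad j_n=\sqrt{\frac{n}{2(n+1)}} .
\]
By Jung's theorem~\cite{Jung}, $j_nD$ is the largest circumradius of a set of diameter $D$ in $\RR^n$.

\begin{tcolorbox}[title=The Game]
The secret lies in a known set $X\subseteq\RR^n$. In each of $T$ rounds the reconstructor adaptively chooses a point $q$ and receives a number $\hat d$. A point $x$ is consistent with this answer if
\[
\hat d\le(1+\epsilon)|x-q|+\delta\quad\text{and}\quad |x-q|\le(1+\epsilon)\hat d+\delta .
\]
The \emph{feasible region} $\Phi$ consists of the points of $X$ consistent with all answers, and must stay nonempty. The reconstructor outputs $\hat x\in X$ and incurs the error $\sup_{x\in\Phi}|x-\hat x|$. The minimax error is $\OPT(T)$.
\end{tcolorbox}

We consider three kinds of queries. \emph{Confined} queries are points $q\in X$, as in~\cite{MN}. \emph{Free} queries are arbitrary points $q\in\RR^n$. \emph{Linear} queries, as in~\cite{FMN}, are unit vectors $v$; here $X=\RR^n$, $\epsilon=0$, and $x$ is consistent with $\hat d$ if $|\langle v,x\rangle-\hat d|\le\delta$.

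Call $X$ \emph{admissible} if it is compact and convex, contains a ball of radius $D$, and has diameter at most $2^{2^n}D$. The last condition serves only to absorb an initial search of $C^n\log(\diam X/D)$ queries. In every setting below, $\OPT(T)$ decreases to $j_nD$. We study
\[
Q(\eta)=\min\{T:\OPT(T)\le(j_n+\eta)D\}.
\]
In Theorems~\ref{thm:body}--\ref{thm:linear},
\[
2^{-2^n}\le\eta\le\tfrac14\qquad\text{and}\qquad M=\min\{n,1/\eta\}.
\]

\begin{tcolorbox}[title=Distance Queries in a Convex Body]
\begin{theorem}\label{thm:body}
For confined queries in an admissible set $X$,
\[
(c\,\epsilon M)^{n/2}\le Q(\eta)\le(CM)^{n/2}.
\]
If $X$ is a ball of radius $RD$, the lower bound holds with $\epsilon+R^{-2}$ in place of $\epsilon$.
\end{theorem}
\end{tcolorbox}

The bounds match for every fixed $\epsilon>0$. For balls with fixed $R$ they also match when $\epsilon=0$, because a curved boundary helps the responder in the same way as multiplicative noise. When queries may leave $X$, we obtain the dependence on $\epsilon$ as well.

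\begin{tcolorbox}[title=Distance Queries in the Whole Space]
\begin{theorem}\label{thm:free}
For free queries and an admissible set $X$,
\[
\bigl(c(1+\epsilon M)\bigr)^{n/2}\le Q(\eta)\le\bigl(C(1+\epsilon M)\bigr)^{n/2},
\]
and $Q(\eta)\ge c\,e^{n/8}$. If $\epsilon=0$, the same bounds hold for $X=\RR^n$, so that $Q(\eta)=2^{\Theta(n)}$.
\end{theorem}
\end{tcolorbox}

A linear query is the limit of a distance query whose reference point goes to infinity. Passing to this limit turns out to cost a superexponential factor.

\begin{tcolorbox}[title=Linear Queries]
\begin{theorem}\label{thm:linear}
For linear queries in $\RR^n$,
\[
(cM)^{n/4}\le Q(\eta)\le(CM)^{n/4}.
\]
\end{theorem}
\end{tcolorbox}

\subsection{The Shape of the Learning Curve}

Inverting the theorems gives the following description of the excess $\OPT(T)/D-j_n$. In the first row the constants depend on $\epsilon$.

\begin{center}
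\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Model & Power law & Excess $\le2^{-2^n}$\\ \hline
Convex body, $\epsilon>0$ & $\Theta(T^{-2/n})$ for $C^n\le T\le(cn)^{n/2}$ & $T\ge(Cn)^{n/2}$\\
Linear queries & $\Theta(T^{-4/n})$ for $C^n\le T\le(cn)^{n/4}$ & $T\ge(Cn)^{n/4}$\\
Distances in $\RR^n$, $\epsilon=0$ & none & $T\ge C^n$
\end{tabular}
\end{center}

In the power-law range, multiplying $T$ by $C^n$ improves the excess by a constant factor. At the end of that range, the same multiplication takes it from order $1/n$ to $2^{-2^n}$.

\begin{remark*}
The upper bounds hold for all $0<\eta\le1/4$ after multiplication by $\log^5(1/\eta)$. Some such factor is unavoidable, since the limit is not attained in finitely many rounds~\cite{MN,FMN}. We do not optimize it, so our bounds are not sharp for fixed $n$ as $\eta\to0$. We do not determine the best constants $c,C$, and we count only queries, not computation.
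\end{remark*}

\subsection{Stability of Jung's Inequality}

For a random vector $x$ write $\Var x=\EE|x-\EE x|^2$. Jung's theorem is equivalent to the statement that $\Var x\le j_n^2$ whenever the support of $x$ has diameter at most $1$.

\begin{tcolorbox}[title=Nearly Extremal Distributions Are Compressible]
\begin{theorem}\label{thm:stability}
Let $x$ be a random vector in $\RR^n$ with finite support of diameter at most $1$, and suppose that $\Var x\ge j_n^2-\theta$, where $\theta>0$. Then there is a set $P$ of at most $C^n\log(2+1/\theta)$ points such that
\[
\EE\dist(x,P)\le C\min\{\sqrt\theta,\ \sqrt n\,\theta\}.
\]
\end{theorem}
\end{tcolorbox}

The two terms cross at $\theta=1/n$. This crossing causes the phase transition.

\paragraph{Organization.}
Section~\ref{sec:examples} describes the configurations behind the lower bounds, Section~\ref{sec:overview} outlines the upper bounds, and Section~\ref{sec:related} discusses earlier work. The proofs occupy Sections~\ref{sec:notation}--\ref{sec:main}, with one covering estimate deferred to Appendix~\ref{app:cover}.

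\section{Examples}\label{sec:examples}

The responder can keep any set of diameter $D$ feasible forever. To force an excess, he protects a slightly larger set and gives up a small part of it in each round. We describe three such sets informally, with $D=\sqrt2$, so that the limiting error is just below $1$. Proofs are in Section~\ref{sec:lower}.

\begin{example}[A sphere]
On a sphere of radius $D$, the distance to any query point is concentrated around its median. The responder loses an exponentially small fraction of the sphere per round.
\end{example}

\begin{example}[A simplex with thick vertices]
Enlarge the simplex $\{e_i\}$ by a factor $1+\Theta(1/M)$, and replace each vertex by a cube of diameter about $M^{-1/2}$. Vectors in these cubes are nearly orthogonal to the edges, so the diameter of the whole set is only $\sqrt2+O(1/M)$. Under multiplicative noise, a query removes no more than a ball of radius $O(1/M)$. Removing a cube takes $\Omega(M)^{n/2}$ queries.
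\end{example}

\begin{example}[An orthant]
The nonnegative part of the unit ball has diameter $\sqrt2$ and contains $e_1,\dots,e_n$. One extra point of norm $1+\gamma$ raises its circumradius to $1+\Omega(\gamma^2)$, if $\gamma\gg n^{-1/2}$. Linear queries remove the extra points one spherical cap at a time, so $\Omega(1/\gamma)^{n/2}$ of them are needed. Distance queries defeat this example in $n$ rounds, since every extra point is farther than $\sqrt2$ from some $e_i$.
\end{example}

\section{Technical Overview}\label{sec:overview}

\subsection{Theorem~\ref{thm:stability}}

The kernel $1-|x-y|^2$ is nonnegative on the support and has rank $O(n)$. It therefore extends to a bilinear form $B$ that is nonnegative on a convex cone of dimension $O(n)$. If $e$ is the mean of the lifted distribution, then $B(e,e)=1-2\Var x$ is small. Whenever $e+v$ and $e-v$ both lie in the cone, $B(v,v)\le B(e,e)$. We slice the cone so that $e$ is the centroid of the slice. By a volume argument, the slice splits into $C^n$ parts within which all differences are such vectors $v$. This gives the bound $\sqrt{\theta+1/n}$.

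For $\theta\ll1/n$, a fourth-moment computation shows that squared distances are close to $0$ or $1$, and that the covariance is nearly isotropic. Differences of nearby points then lie in a small ball of an $L_1$ norm, which we cover efficiently.

\subsection{The Upper Bounds in Theorems~\ref{thm:body}--\ref{thm:linear}}

A greedy strategy reduces the game to a fractional form of Jung's theorem: if no query is sure to remove mass $p$ from a distribution, then most of the distribution lies in a ball of radius $j_n+\eta$.

To prove this, we represent a cluster with mean $m$ and standard deviation $h$ by a \emph{ghost point} $(m,h)\in\RR^{n+1}$. Every heavy cluster yields a ghost that the responder must treat as feasible. The three models differ in only one respect: the diameter constraint on these ghosts is relaxed by $O(h)$ under multiplicative noise, by $O(h^2)$ for linear queries, and not at all for free queries with additive noise.

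Suppose that this relaxation has average size $\theta$. Stability gives a small set $P$ close to every nearly extremal distribution of ghosts. We then form new clusters whose size is proportional to their distance from $P$. This lowers the heights and halves $\theta$. The repetitions add to the size of $P$ rather than multiplying it, so the dependence on $n$ does not accumulate.

\section{Related Work}\label{sec:related}

\paragraph{The Responder's Perspective.}
The study of reconstruction from noisy answers in privacy goes back to Dinur and Nissim~\cite{DN}. Moran and Nesterova~\cite{MN} identified the limiting error in all totally bounded spaces. In Euclidean convex sets they gave lower bounds on the excess that are exponentially small in $T$ for $\epsilon>0$ and doubly exponentially small for $\epsilon=0$. Our responders build on their idea of protecting a set of small diameter. Answering with a typical value and appealing to concentration is standard; see Fernandez, Woodruff and Yasuda~\cite{FWY} for noisy $\ell_p$ distances. Orthant sectors of balls also underlie the small bodies of constant width in~\cite{ABNPR}.

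\paragraph{The Reconstructor's Perspective.}
The closest work is by Filmus, Moran and Nesterova~\cite{FMN}. For linear queries they prove that the excess decays doubly exponentially in each fixed dimension, using a robust version of Jung's theorem, and that exponentially many queries are needed as the dimension grows. Theorem~\ref{thm:linear} shows that fast decay cannot begin before $(cn)^{n/4}$ queries. Related trade-offs for approximating radii of convex bodies by oracle calls appear in~\cite{BGKKLS}. Greedy elimination is a classical method in query learning~\cite{Hegedus}, and fractional parameters like ours describe statistical query complexity~\cite{Feldman}.

\paragraph{Geometric Tools.}
We use the characteristic function of a cone~\cite{Vinberg} and an inequality of Milman and Pajor~\cite{MP}. The fourth-moment computation is in the spirit of polynomial bounds for spherical codes~\cite{DGS}. Lemma~\ref{lem:L1} is a variant of Ball's bound on volume ratios of subspaces of $L_1$~\cite{Ball}, which we prove by volume sampling~\cite{DRVW}.

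\section{General notation and basic facts}\label{sec:notation}

Put $\kappa=(1+\epsilon)^2\le4$. With $t=(\hat d-\delta)/(1+\epsilon)$, the points consistent with an answer to the query $q$ form the shell
\begin{equation}\label{eq:shell}
\{x:\ t\le|x-q|\le\kappa t+D\}.
\end{equation}
For a linear query $v$ they form a slab $\{x:t\le\langle v,x\rangle\le t+D\}$. These sets, for $t\in\RR$, are the \emph{answer sets} of the query. We scale so that $D=1$, unless stated otherwise.

The circumcenter of $\Phi$ lies in its closed convex hull, hence in $X$. So the error of the best guess is the circumradius $r(\Phi)$. We use the following standard facts; see~\cite{Matousek} for the last two.
\begin{itemize}
\item Every random vector $x$ supported in $S$ satisfies $\Var x\le r(S)^2$.
\item A subset of the unit ball of $\RR^k$ contains an $\alpha$-net of size at most $(3/\alpha)^k$, for $0<\alpha\le1$.
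\item (Helly.) If every $n+1$ points of a finite set $S\subset\RR^n$ lie in a ball of radius $r$, then $r(S)\le r$.
\item (Centerpoints.) For a finitely supported measure of mass $a$ on $\RR^k$, there is a point in the convex hull of its support such that every closed half-space containing it has mass at least $a/(k+1)$.
\end{itemize}

\begin{lemma}[Dyadic nets]\label{lem:dyadic}
Suppose the unit ball of a norm $\|\cdot\|$ is covered by $N$ Euclidean balls of radius $\alpha$. For $0<\sigma\le L$ there is a set of at most $N(2+\log_2(L/\sigma))$ points that approximates every $v$ with $\|v\|\le L$ to Euclidean distance $2\alpha(\|v\|+\sigma)$.
\end{lemma}
\begin{proof}
Dilate the cover by $2^i\sigma$ for $0\le i\le\lceil\log_2(L/\sigma)\rceil$. For a given $v$, use the smallest dilation factor that is at least $\|v\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stability}}\label{sec:stability}

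We prove a more flexible statement. A \emph{ghost} is a point $z=(m,h)\in\RR^n\times[0,\infty)$, and we identify $\RR^n$ with the ghosts of height $h=0$.

\begin{proposition}\label{prop:stability}
Let $z=(m,h)$ be a finitely supported random ghost with $|z|\le4$. Let $w=w(z)\in[0,20]$ satisfy
\begin{equation}\label{eq:weighted}
|z_1-z_2|^2\le(1+w(z_1))(1+w(z_2))
\end{equation}
for all $z_1,z_2$ in the support. Define
\[
W=\Var m+\EE h^2,\qquad \chi=\EE w+(\EE h)^2+\frac{\EE h^2}{n}.
\]
\begin{enumerate}
\item[(a)] $W\le j_n^2+C\chi$.
\item[(b)] If $\theta>0$, $\chi\le\theta$ and $W\ge j_n^2-\theta$, then some set $P\subset\RR^n$ of at most $C^n\log(2+1/\theta)$ points satisfies $\EE\dist(m,P)\le C\min\{\sqrt\theta,\sqrt n\,\theta\}$.
\end{enumerate}
\end{proposition}

After a translation, Theorem~\ref{thm:stability} is the case $h=w=0$ of part (b).

\subsection{Covering a cone}

\begin{lemma}\label{lem:cone}
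Let $\xi$ be a finitely supported random vector in $\RR^N$ with last coordinate $1$. Let $\cC$ be the convex cone generated by its support, and let $e=\EE\xi$. There are a linear functional $t$, positive on $\cC\setminus\{0\}$ with $t(e)=1$, and a partition of the support into at most $10^{N-1}$ classes, such that
\[
e\pm\Bigl(\frac{\xi_1}{t(\xi_1)}-\frac{\xi_2}{t(\xi_2)}\Bigr)\in\cC
\]
whenever $\xi_1,\xi_2$ are in the same class.
\end{lemma}

\begin{proof}
Work in the span of $\cC$, of dimension $k+1\le N$. The case $k=0$ is trivial. The cone is closed and pointed, and $e$ is an interior point. On the interior of the dual cone consider
\[
F(t)=t(e)+\log\int_{\cC}\exp(-t(y))\,dy .
\]
By Fatou's lemma, $F$ tends to infinity at the boundary. It also does so as $|t|\to\infty$, since $t(e)$ grows linearly in $|t|$ and the integral is at least a constant times $|t|^{-k-1}$. Thus $F$ has a minimizer $t$. The vanishing of the gradient says that $e$ is the mean of the density proportional to $\exp(-t)$ on $\cC$. Integrating over level sets of $t$, this mean is a positive multiple of the centroid of $\cC\cap\{t=1\}$. Rescale $t$ so that $t(e)=1$. Then $e$ is the centroid of $\Pi=\cC\cap\{t=1\}$.

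Milman and Pajor~\cite{MP} proved that $\vol(K\cap-K)\ge2^{-k}\vol K$ for every $k$-dimensional convex body $K$ with centroid $0$. So $O=(\Pi-e)\cap(e-\Pi)$ has volume at least $2^{-k}\vol\Pi$. Choose a maximal subset of $\Pi$ with pairwise distances greater than $1/2$ in the norm with unit ball $O$. The translates of $O/4$ by these points are disjoint and lie in $e+\frac54(\Pi-e)$, so there are at most $10^k$ of them. Classify each $\xi_1$ by a chosen point within distance $1/2$ of $\xi_1/t(\xi_1)$. Differences within a class lie in $O$, and $e\pm O\subseteq\cC$.
\end{proof}

\begin{lemma}\label{lem:coarse}
In the setting of Proposition~\ref{prop:stability}, there is a map $z\mapsto z^\circ$ from the support to itself, with at most $10^{n+3}$ values, such that
\[
\EE|z-z^\circ|\le\sqrt{\tfrac12(1+\EE w)^2-\Var z}.
\]
\end{lemma}

\begin{proof}
Put $\omega=1+w$ and apply Lemma~\ref{lem:cone} to $\xi=(z,|z|^2,\omega,1)\in\RR^{n+4}$. There is a symmetric bilinear form $B$ with
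\[
B(\xi_1,\xi_2)=\omega_1\omega_2-|z_1-z_2|^2 .
\]
By~\eqref{eq:weighted}, $B\ge0$ on $\cC\times\cC$. Also $B(e,e)=(\EE\omega)^2-2\Var z$.

For $\xi_1,\xi_2$ in one class, let $t_i=t(\xi_i)$ and $v=\xi_1/t_1-\xi_2/t_2$. Since $B(e+v,e-v)\ge0$,
\[
B(e,e)\ge B(v,v)=\Bigl(\frac{\omega_1}{t_1}-\frac{\omega_2}{t_2}\Bigr)^2+\frac{2|z_1-z_2|^2}{t_1t_2}.
\]
Let $z^\circ$ be a fixed member of the class of $z$ that minimizes $t$. Then $|z-z^\circ|\le t(\xi)\sqrt{B(e,e)/2}$. Finally, $\EE t(\xi)=t(e)=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stability}}

\paragraph{Step I: fourth moments.}
Let $z'$ be an independent copy of $z$ and put $s=|z-z'|^2\le64$. Let $V=\Var z=W-(\EE h)^2$, let $\Sigma$ be the covariance matrix of $m$, and let $V_0=\Var m$. Then $\EE s=2V$ and
\[
\EE s^2=2\EE|z-\EE z|^4+2V^2+4\|\mathrm{Cov}\,z\|_F^2
\ge4V^2+\frac{4V_0^2}{n}+4\Bigl\|\Sigma-\frac{V_0}{n}I\Bigr\|_F^2 ,
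\]
where $\|\cdot\|_F$ is the Frobenius norm. We have $V_0^2=(V-\Var h)^2\ge V^2-C\EE h^2$. By~\eqref{eq:weighted}, $s-1\le21(w(z)+w(z'))$, so $\EE[s|1-s|]\le\EE[s(1-s)]+C\EE w$. Together these give
\begin{equation}\label{eq:fourth}
\EE\bigl[s|1-s|\bigr]+4\Bigl\|\Sigma-\frac{V_0}{n}I\Bigr\|_F^2\le2V\Bigl(1-\frac{V}{j_n^2}\Bigr)+C\chi
\le 2(j_n^2-V)+C\chi .
\end{equation}
The left side is nonnegative and $W\le V+\chi$. This proves (a).

Under the hypotheses of (b), $V\ge j_n^2-2\theta$. So the left side of~\eqref{eq:fourth} is at most $C\theta$. Since $1-2j_n^2=1/(n+1)$, Lemma~\ref{lem:coarse} gives
\begin{equation}\label{eq:coarse}
\EE|m-m^\circ|\le C\sqrt{\theta+1/n},
\end{equation}
where $m^\circ$ is the first component of $z^\circ$. This proves (b) if $\theta\ge1/(32n)$. From now on assume $\theta<1/(32n)$.

\paragraph{Step II: directions of small variance.}
We have $V_0=W-\EE h^2\ge\frac14-\theta-n\theta\ge\frac18$. Let $H$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue less than $1/(16n)$. Let $E=H^\perp$, and write $\pi_H,\pi_E$ for the orthogonal projections. Each of these eigenvalues contributes at least $(16n)^{-2}$ to the squared Frobenius norm in~\eqref{eq:fourth}. Hence $\dim H\le Cn^2\theta$.

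The unit ball of $H$ is covered by $(3/(n\theta))^{\dim H}$ balls of radius $n\theta$. This number is at most $C^n$, because $x\log(3/x)$ is bounded on $(0,1]$. Apply Lemma~\ref{lem:dyadic} to $\pi_H(m-m^\circ)$, with $\sigma=n^{-1/2}$ and $L=8$. By~\eqref{eq:coarse}, we obtain a map $z\mapsto a(z)\in H$ with at most $C^n$ values and
\[
\EE|\pi_Hm-a(z)|\le C\sqrt n\,\theta .
\]

\paragraph{Step III: the remaining directions.}
Define a seminorm on $\RR^n$ by $\|v\|_*=\EE|\langle v,m-\EE m\rangle|$. On $H$ it is at most $|v|/\sqrt n$. Let $\varphi(s)=\min\{s,|1-s|\}$ be the distance from $s\ge0$ to $\{0,1\}$. For a point $z_1=(m_1,h_1)$ of the support, put
\[
g(z_1)=\EE\,\varphi(|z_1-z|^2)+2h_1\EE h+\frac{|\pi_Hm_1-a(z_1)|}{\sqrt n}.
\]
Since $\varphi(s)\le2s|1-s|$, Steps I and II give $\EE g\le C\theta$.

Partition the support into at most $C^n$ classes of diameter at most $1/32$ on which $a$ is constant. Let $z_1,z_2$ be in one class and put $s_i=|z_i-z|^2$. Then $|s_1-s_2|\le1/2$, which implies
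\[
|s_1-s_2|\le\varphi(s_1)+\varphi(s_2).
\]
Indeed, this is the triangle inequality if $s_1$ and $s_2$ have the same nearest point in $\{0,1\}$, and otherwise the right side is at least $1/2$. Subtracting its mean from $s_1-s_2$ leaves $-2\langle z_1-z_2,z-\EE z\rangle$. Hence
\[
\EE|\langle z_1-z_2,z-\EE z\rangle|\le\EE|s_1-s_2|\le\EE\varphi(s_1)+\EE\varphi(s_2).
\]
The height coordinate contributes at most $2(h_1+h_2)\EE h$ to the left side, and the $H$-component contributes at most $|\pi_H(m_1-m_2)|/\sqrt n$. Therefore
\begin{equation}\label{eq:class}
\|\pi_E(m_1-m_2)\|_*\le g(z_1)+g(z_2),\qquad|\pi_H(m_1-m_2)|\le\sqrt n\,\bigl(g(z_1)+g(z_2)\bigr).
\end{equation}

By Lemma~\ref{lem:L1} in the appendix, the unit ball of $\|\cdot\|_*$ in $E$ is covered by $C^n$ Euclidean balls of radius $\sqrt n$. Let $P_0\subset E$ be the set given by Lemma~\ref{lem:dyadic} with $\sigma=\theta$ and $L=64$. In each class choose a point $z_2$ that minimizes $g$, and let $P$ be the union of the sets $m_2+P_0$. Then $|P|\le C^n\log(2+1/\theta)$. By~\eqref{eq:class}, every point $z_1$ of the support satisfies
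\[
\dist(m_1,P)\le2\sqrt n\,g(z_1)+2\sqrt n\,\bigl(2g(z_1)+\theta\bigr).
\]
Taking expectations proves (b). \qed

\section{A fractional Jung theorem}\label{sec:fractional}

In this section $0<\eta\le1/4$ is arbitrary, $M=\min\{n,1/\eta\}$, and $\mu$ is a finitely supported probability measure on the ball $B(0,4)\subset\RR^n$. A confined query now means a point of $\conv\supp\mu$. To each model we attach a number $\lambda\ge1$ and a weight $w$ on ghosts:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & confined & free & linear\\ \hline
$\lambda$ & $\sqrt M$ & $\sqrt{1+\epsilon M}$ & $M^{1/4}$\\
$w(m,h)$ & $4h$ & $5\sqrt\epsilon\,h$ & $h^2$
\end{tabular}
\end{center}

\begin{definition}
Let $p>0$. The measure $\mu$ is \emph{$p$-hidden} if every query has an answer set of $\mu$-mass greater than $1-p$.
\end{definition}

\begin{theorem}\label{thm:fractional}
If $\mu$ is $p$-hidden, then some ball of radius $j_n+\eta$ contains all but at most $p\,(C\lambda)^n\log^4(1/\eta)$ of its mass.
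\end{theorem}

\subsection{Deep ghosts}

For a ghost $z=(m,h)$ put $\iota(z)=(m,|m|^2+h^2)\in\RR^{n+1}$. For each $q\in\RR^n$, the quantity $|z-q|^2$ is an affine function of $\iota(z)$. Call $z$ \emph{deep} if every closed half-space containing $\iota(z)$ has mass at least $p$ under the image of $\mu$ by $\iota$. In that case $\iota(z)\in\conv\iota(\supp\mu)$. It follows that $m\in\conv\supp\mu$, $|z|\le4$, and $w(z)\le20$.

\begin{lemma}\label{lem:deep}
If $\mu$ is $p$-hidden, any two deep ghosts satisfy~\eqref{eq:weighted}.
\end{lemma}

\begin{proof}
Let $z=(m,h)$ and $z'=(m',h')$ be distinct deep ghosts with $h\le h'$.

For a linear query $v$, each of the sets $\{x:\langle v,x-m\rangle\ge0\}$ and $\{x:\langle v,x-m\rangle\le0\}$ has mass at least $p$. A slab of mass greater than $1-p$ meets both, so it contains $m$. Likewise it contains $m'$. Hence $|m-m'|\le1$, and $|z-z'|^2\le1+(h-h')^2\le(1+h^2)(1+h'^2)$.

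For a distance query $q$, each of the sets $\{x:|x-q|\le|z-q|\}$ and $\{x:|x-q|\ge|z'-q|\}$ has mass at least $p$. A shell~\eqref{eq:shell} of mass greater than $1-p$ meets both, so
\begin{equation}\label{eq:ghost}
|z'-q|\le\kappa|z-q|+1 .
\end{equation}
It suffices to deduce that $|z-z'|\le1+w(z)$. For confined queries take $q=m$. Then $|z-z'|\le|z'-m|\le1+4h$.

For free queries, first let $\epsilon>0$. Extend the segment from $z'$ to $z$ beyond $z$, and stop after length $h/\sqrt\epsilon$ or on reaching height $0$, whichever comes first. Let $\rho$ be the length of the extension, and let $q$ be the projection of its endpoint onto $\RR^n$. The endpoint has height between $0$ and $h'$, so $|z'-q|\ge|z-z'|+\rho$. If its height is $0$, then $|z-q|=\rho$. Otherwise $|z-q|^2\le\rho^2+h^2=(1+\epsilon)\rho^2$. In both cases~\eqref{eq:ghost} gives
\[
|z-z'|\le1+\bigl((1+\epsilon)^{5/2}-1\bigr)\rho\le1+5\epsilon\rho\le1+5\sqrt\epsilon\,h .
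\]
If $\epsilon=0$, then~\eqref{eq:ghost} also holds for every positive $\epsilon$, and we pass to the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fractional}}

Fix an absolute constant $\gamma\in(0,1)$ such that, in Proposition~\ref{prop:stability}(a), $\chi\le\gamma\eta$ implies $W\le j_n^2+\eta$. Let $K\ge1$ be an absolute constant chosen below, and put
\[
\Lambda=K\lambda,\qquad\tau=\gamma\eta/K .
\]
For a finite set $P\subset B(0,4)$ containing $0$, define
\[
S_P=\{\text{deep ghosts }(m,h):\ h\le\dist(m,P)/\Lambda+\tau\}.
\]
By Lemma~\ref{lem:deep}, Proposition~\ref{prop:stability} applies to every finitely supported probability measure $\nu$ on $S_P$. Let $\cN_P$ be the set of those $\nu$ with $W(\nu)\ge j_n^2$. This set is convex, because
\begin{equation}\label{eq:W}
W(\nu)=\min_{o\in B(0,4)}\EE_\nu|z-o|^2
\end{equation}
is concave in $\nu$. Enlarging $P$ can only shrink $S_P$ and $\cN_P$.

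\paragraph{Step I: halving $\chi$.}
Suppose that $\gamma\eta\le\theta\le52$ and that $\chi\le\theta$ on $\cN_P$. We show that adding at most $C^n\log^2(1/\eta)$ points to $P$ gives a set $P'$ with $\chi\le\theta/2$ on $\cN_{P'}$. We may assume that $\cN_P$ is nonempty.

Put $G=\min\{\sqrt\theta,\sqrt n\,\theta\}$. Then $\tau\le\theta/K$ and $\theta\le8G$. Let $\Gamma$ be a $\tau$-net of $B(0,4)$ of size at most $(12/\tau)^n$. For each $\nu\in\cN_P$, take the set from Proposition~\ref{prop:stability}(b), project it onto $B(0,4)$, and round it to $\Gamma$. This gives a set $A\subseteq\Gamma$ of at most $C^n\log(1/\eta)$ points with $\EE_\nu\dist(m,A)\le C_1G$, where $C_1$ does not depend on $K$.

There are finitely many nonempty subsets $A$ of $\Gamma$ obeying this size bound. As $\nu$ ranges over $\cN_P$, the vectors $(\EE_\nu\dist(m,A))_A$ form a convex set. It avoids the open convex set where all coordinates exceed $C_1G$. A separating functional has nonnegative coefficients, and so defines a random set $A$ with
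\[
\EE_A\EE_\nu\dist(m,A)\le C_1G\qquad\text{for all }\nu\in\cN_P .
\]
Add $\lfloor\log_2|\Gamma|\rfloor+1$ independent copies of $A$ to $P$. By Markov's inequality and a union bound, some outcome $P'$ satisfies $\dist(y,P')\le2\EE_A\dist(y,A)$ for every $y\in\Gamma$. The same inequality then holds on all of $B(0,4)$ with an additional $3\tau$. Thus every $\nu\in\cN_{P'}\subseteq\cN_P$ satisfies
\[
\EE_\nu\dist(m,P')\le CG,\qquad\EE_\nu h\le\frac{CG}{K\lambda}+\frac\theta K .
\]
Here and in the next two displays the constants do not depend on $K$. Using $G\le\sqrt\theta$ and $G\le\sqrt n\,\theta$ in turn,
\[
(\EE_\nu h)^2\le\frac{C\theta}{K},\qquad\frac{\EE_\nu h^2}{n}\le\frac{4\EE_\nu h}{n}\le\frac{C\theta}{K}.
\]
Since $\theta\ge\gamma\eta$, we also have $G\le\theta\sqrt{M/\gamma}$. For confined and free queries, the bound on $\EE_\nu h$ and the choice of $\lambda$ now give
\[
\EE_\nu w\le\frac{C\theta}{K\sqrt\gamma}.
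\]
For linear queries the same bound follows from $h^2\le8\dist(m,P')/\Lambda^2+2\tau^2$ and $\Lambda^2=K^2\sqrt M$. Choosing $K$ large enough yields $\chi(\nu)\le\theta/2$.

\paragraph{Step II: the center.}
Start from $P=\{0\}$, where trivially $\chi\le52$. After $O(\log(1/\eta))$ applications of Step I, we have a set $P$ with $|P|\le C^n\log^3(1/\eta)$ and $\chi\le\gamma\eta$ on $\cN_P$. By the choice of $\gamma$, every finitely supported probability measure $\nu$ on $S_P$, whether or not it lies in $\cN_P$, satisfies
\[
W(\nu)\le j_n^2+\eta\le r^2,\qquad\text{where } r=j_n+\eta .
\]
By~\eqref{eq:W} and the minimax theorem, each finite subset of $S_P$ is within distance $r$ of a point of $B(0,4)$. By compactness, there is a single $o\in\RR^n$ with
\begin{equation}\label{eq:center}
|z-o|\le r\qquad\text{for all }z\in S_P .
\end{equation}

\paragraph{Step III: the mass outside the ball.}
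Classify the points $x\in B(0,4)$ by a nearest point of $P$ and by the smallest $\sigma\in\{\tau,2\tau,4\tau,\dots\}$ with $\dist(x,P)\le\sigma$. Each class lies in a ball of radius $\sigma$. Split it into at most $(C\Lambda)^n$ cells of diameter at most $\sigma/(4\Lambda)$. There are at most $(C\lambda)^n\log^4(1/\eta)$ cells in total, and each cell $U$ satisfies
\begin{equation}\label{eq:cell}
\diam U\le\dist(m,P)/\Lambda+\tau\qquad\text{for all }m\in\conv U .
\end{equation}
This is clear if $\sigma=\tau$. Otherwise it follows from $\dist(m,P)\ge\sigma/2-\diam U\ge\sigma/4$.

Suppose that $U'=U\setminus B(o,r)$ has mass at least $(n+2)p$. Take a centerpoint of the image of $\mu|_{U'}$ under $\iota$, and write it as a convex combination $\sum_x\alpha_x\iota(x)$ with $x\in U'$. It equals $\iota(z)$ for the ghost $z=(m,h)$ given by
\[
m=\sum_x\alpha_xx,\qquad h^2=\sum_x\alpha_x|x-m|^2 .
\]
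This ghost is deep and has $h\le\diam U$, so $z\in S_P$ by~\eqref{eq:cell}. But $|z-o|^2=\sum_x\alpha_x|x-o|^2>r^2$, contrary to~\eqref{eq:center}. So each cell has mass less than $(n+2)p$ outside $B(o,r)$. Summing over the cells completes the proof. \qed

\section{Proof of Theorems~\ref{thm:body}--\ref{thm:linear}}\label{sec:main}

\subsection{Lower bounds via protected sets}\label{sec:lower}

\paragraph{The sphere.}
Take a unit sphere in $X$. Given a query $q$, let $b$ be a median of $|x-q|$ under the uniform measure on the sphere. Answer with the shell~\eqref{eq:shell} for $t=\max\{0,b-\frac12\}$. By L\'evy's inequality~\cite{MS}, a $1$-Lipschitz function differs from its median by more than $\frac12$ on a set of measure at most $2e^{-(n-2)/8}$. If $T<\frac14e^{(n-2)/8}$, more than half of the sphere survives, including an antipodal pair. The error is then at least $1>j_n+\eta$. Hence $Q(\eta)\ge ce^{n/8}$.

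\medskip
For the other two constructions, rescale so that $D=\sqrt2$. Since $Q(\eta)\ge1$ and $c$ may be taken small, we may assume $M\ge64$. We have $2(j_n+\eta)^2\le1+4/M$, so it suffices to force
\begin{equation}\label{eq:goal}
r(\Phi)^2\ge1+5/M .
\end{equation}

\paragraph{The simplex with thick vertices.}
Center a ball of radius $D$ contained in $X$ at the origin. Let $d=n-1$, and consider the cubes
\[
S_i=\Bigl(1+\frac8M\Bigr)e_i+\Bigl[-\frac1{\sqrt{nM}},\frac1{\sqrt{nM}}\Bigr]^d\subset\RR^d\times\{0\},\qquad1\le i\le d .
\]
A displacement from the center of a cube has coordinates at most $1/M$ in absolute value, and squared norm at most $1/M$. So the union $S$ of the cubes lies in $B(0,5/4)\subset X$, and $\diam S\le D+\zeta$ with $\zeta=C/M$. Points in different cubes have squared distance at least $2(1+6/M)^2$. If one point of each cube survives, the uniform distribution on these points has variance at least $(1-1/d)(1+6/M)^2$, and~\eqref{eq:goal} follows.

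Given $q\in\RR^n$, let $y\in S$ be farthest from $q$. Answer with the shell for
\[
t=\max\{0,(|y-q|-D)/\kappa\}.
\]
A point $x\in S$ is removed only if $|x-q|<t$. In that case
\begin{equation}\label{eq:removed}
t+D\le\kappa t+D=|y-q|\le|x-q|+|x-y|\le|x-q|+D+\zeta .
\end{equation}
With $u=(y-q)/|y-q|$, we have $\langle x-q,u\rangle\ge|y-q|-|x-y|\ge t-\zeta$. Hence
\begin{equation}\label{eq:lens}
|x-(q+tu)|^2\le2t^2-2t(t-\zeta)=2t\zeta .
\end{equation}
If $\epsilon>0$, then~\eqref{eq:removed} gives $t\le\zeta/(2\epsilon)$. By~\eqref{eq:lens}, all the points removed in this round lie in one ball of radius $\zeta/\sqrt\epsilon$. Its $d$-dimensional volume is at most $(C/(M\sqrt{\epsilon n}))^d$, while each cube has volume $(2/\sqrt{nM})^d$. Removing a whole cube therefore takes at least $(c\epsilon M)^{d/2}$ queries. Since $\epsilon M\le n$, decreasing $c$ gives $Q(\eta)\ge(c\epsilon M)^{n/2}$, for both free and confined queries. Together with $Q(\eta)\ge1$, this also gives the lower bound in Theorem~\ref{thm:free}.

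Now let $X=B(0,RD)$ with $R\ge1$, and let the queries be confined. It remains to prove $Q(\eta)\ge(cM/R^2)^{n/2}$. Lift $S$ to the boundary of $X$ by $x\mapsto(x,\sqrt{2R^2-|x|^2})$. On $S$ the quantity $|x|^2$ varies by $O(1/M)$, and hence so does the new coordinate. Distances do not decrease, and the diameter is still at most $D+\zeta$ with $\zeta=C/M$. We may assume $16R^2\zeta<1$, since otherwise the claim is trivial.

Use the same answers for the lifted set. Let $x\ne q$ be a removed point, and write $q-x=s\,u_1$ and $x-y=L\,u_2$ with unit vectors $u_1,u_2$ and $s,L>0$. By~\eqref{eq:removed}, $L\ge D$. The outer unit normal at $x$ has inner product at most $0$ with $u_1$, and inner product $L/(2RD)$ with $u_2$. So $|u_1-u_2|\ge1/(2R)$, and
\[
\zeta\ge s+L-|y-q|=\frac{sL\,|u_1-u_2|^2}{s+L+|y-q|}\ge\frac{\min\{s,1\}}{16R^2}.
\]
Thus $|x-q|\le16R^2\zeta$, which also holds when $x=q$. By~\eqref{eq:removed}, $t\le17R^2\zeta$. By~\eqref{eq:lens}, the removed points lie in a ball of radius $6R\zeta$. Projecting to $\RR^d$ and comparing volumes as before proves the claim.

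\paragraph{The orthant.}
The set $S=\{x\in\RR^n_{\ge0}:|x|\le1\}$ has diameter $\sqrt2$. So every linear query can be answered by a slab containing $S$. Put $\gamma=8/\sqrt M\le1$, and consider the points $(1+\gamma)u$, where $u$ is a nonnegative unit vector.

Let $v_+$ denote the coordinatewise positive part of $v$. A half-space $\{x:\langle v,x\rangle\le b\}$ containing $S$ has $b\ge|v_+|$. If it excludes $(1+\gamma)u$, then $\langle v_+,u\rangle>|v_+|/(1+\gamma)$. This places $u$ in a spherical cap whose angular radius $\phi<\pi/2$ satisfies $\sin^2\phi\le2\gamma$. Such a cap has normalized measure at most $\frac12\sin^{n-1}\phi$. The nonnegative unit vectors have measure $2^{-n}$. So if $T<2^{-n}(2\gamma)^{-(n-1)/2}$, some point $y=(1+\gamma)u$ survives.

Give $y$ mass $\alpha=\gamma/8$ and spread the remaining mass evenly over $e_1,\dots,e_n$. The mean has norm at most $n^{-1/2}+2\alpha$. Thus the variance is at least
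\[
1+2\alpha\gamma-\frac2n-8\alpha^2=1+\frac8M-\frac2n\ge1+\frac6M .
\]
This gives~\eqref{eq:goal}. Hence $Q(\eta)\ge2^{-n}(\sqrt M/16)^{(n-1)/2}\ge(cM)^{n/4}$.

\subsection{Upper bounds via greedy elimination}

Return to $D=1$, and let $0<\eta\le1/4$.

\paragraph{Initial search.}
We first make $\diam\Phi\le3$. Suppose $X$ is bounded and $\Phi$ has diameter $L>3$. Query an $(L/20)$-net of $\Phi$, which has at most $C^n$ points. If $x,y$ remain feasible and $q$ is a net point nearest to $x$, then $|y-q|\le\kappa|x-q|+1$. Hence $|x-y|\le L/4+1\le2L/3$. Repeating this uses at most $C^n\log\diam X$ queries, which is at most $C^n$ for admissible $X$, with a larger $C$.

For linear queries, query a $\frac12$-net of the unit sphere. For distance queries with $X=\RR^n$ and $\epsilon=0$, one query makes $\Phi$ bounded. Then query $Lv$ for each $v$ in the same net. As $L\to\infty$, the difference $|x-Lv|-|y-Lv|$ tends to $\langle v,y-x\rangle$ uniformly on $\Phi$. So a sufficiently large $L$ gives $\diam\Phi\le3$.

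\paragraph{Elimination.}
Let $\tau=\eta/20$, and let $\Gamma$ be a $\tau$-net of the current feasible region with $|\Gamma|\le(C/\eta)^n$. The $\tau$-neighborhood of an answer set is contained in an answer set of the same query for the parameter $D'=1+5\tau$: replace $t$ by $t-\tau$. Call a point of $\Gamma$ \emph{alive} if it lies in all these enlarged answer sets so far. Every feasible point is within $\tau$ of an alive point.

Put $r=(j_n+\eta/2)D'$. Call an $(n+1)$-tuple of alive points \emph{bad} if its circumradius exceeds $r$. While bad tuples exist, let $\mu$ be the law of a uniformly random entry of a uniformly random bad tuple. A ball of radius $r$ misses an entry of every bad tuple, so it misses $\mu$-mass at least $1/(n+1)$.

Apply Theorem~\ref{thm:fractional} with $\eta/2$, after translating and scaling by $1/D'$. It shows that $\mu$ is not $p$-hidden for
\[
p=\bigl((C\lambda)^n\log^4(1/\eta)\bigr)^{-1},
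\]
if $C$ is large enough. So there is a query for which every enlarged answer set misses $\mu$-mass at least $p$. In the confined model this query lies in $\conv\supp\mu\subseteq X$. The reconstructor asks it, and at least a $p$-fraction of the bad tuples lose an entry.

There are at most $|\Gamma|^{n+1}$ bad tuples at the start, so none remain after $Cn^2\log(1/\eta)/p$ rounds. By Helly's theorem, the alive points then lie in a ball of radius $r$. Hence $r(\Phi)\le r+\tau\le j_n+\eta$, and
\[
Q(\eta)\le(C\lambda)^n\log^5(1/\eta).
\]
For $\eta\ge2^{-2^n}$ the logarithmic factor is at most $32^n$. The three values of $\lambda$ give the upper bounds in Theorems~\ref{thm:body}, \ref{thm:free} and~\ref{thm:linear}. \qed

\appendix
\section{Technical Results}\label{app:cover}

In Step III of the proof of Proposition~\ref{prop:stability}, the following lemma is applied to $y=\pi_E(m-\EE m)$.

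\begin{lemma}\label{lem:L1}
Let $k\le n$, and let $y$ be a random vector in $\RR^k$ with $|y|\le8$ and $\Sigma=\EE yy^\top\succeq I/(16n)$. Then the set $\{v:\EE|\langle v,y\rangle|\le1\}$ is covered by $C^n$ Euclidean balls of radius $\sqrt n$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Let $v_1,\dots,v_N$ be points of this set at pairwise distances greater than $\sqrt n$. It suffices to show that $N\le C^n$.

Let $Y$ be the $k\times k$ matrix whose rows $y_1,\dots,y_k$ are independent copies of $y$. Expanding the determinant gives
\[
\EE(\det Y)^2=k!\det\Sigma,\qquad
\EE\bigl[(\det Y)^2\mid y_1\bigr]=(k-1)!\,\det\Sigma\cdot y_1^\top\Sigma^{-1}y_1 .
\]
Reweight the law of $Y$ by the density $(\det Y)^2/(k!\det\Sigma)$. Each row now has density at most $1024n/k$ with respect to the law of $y$. So the expectation of $\|Yv_i\|_1$ is at most $1024n$ for every $i$. Under the new law, the event $(\det Y)^2<\frac13k!\det\Sigma$ has probability at most $\frac13$. By Markov's inequality, we can therefore fix a matrix $Y$ with rows of norm at most $8$ such that
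\[
\frac1N\sum_i\|Yv_i\|_1\le3072n,\qquad
(\det Y)^2\ge\frac{k!}{3(16n)^k}\ge\frac{(16e)^{-n}}3 .
\]
The last step uses $n^k/k!\le e^n$. At least half of the $v_i$ satisfy $\|Yv_i\|_1\le6144n$.

For $u$ uniform in $[-\frac12,\frac12]^k$ we have $\EE\|Yu\|_1\le8n$. So the part $U$ of this cube on which $\|Yu\|_1\le16n$ has volume at least $\frac12$. The sets $v_i+U$ are disjoint, since $\diam U\le\sqrt n$. At least $N/2$ of them lie in $\{v:\|Yv\|_1\le6160n\}$. Comparing volumes,
\[
\frac N4\le\frac{(12320n)^k}{k!\,|\det Y|}\le C^n. \qedhere
\]
\end{proof}

\end{document}
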